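\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\bm 1}
\newcommand{\tc}{\tilde c}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{On the Number of Spectral Bands Needed for\\ Structured Block-Term Tensor Unmixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The block-term decomposition with multilinear rank-$(L,L,1)$ terms (the {\sf LL1} decomposition) is attractive for {\it hyperspectral unmixing} (HU) in part because its classic uniqueness theorem needs only two bands in a large image, whatever the number $R$ of materials. However, that theorem assumes unconstrained generic factors, whereas abundance maps sum to one. This work determines how much of the guarantee survives this constraint in the noiseless case. The feasible scenes are covered by families indexed by pairs $(a,b)$ with $a+b=LR+1$, where $a$ and $b$ bound the joint column and row ranks of the maps. We study images with at least $a$ rows and $b$ columns, and $R\geq5$ materials. In every family, a generic scene is {\it not} identifiable from two bands. If $L\geq4$ and $|a-b|\leq L-3$, a generic scene {\it is} identifiable from three bands. Three is therefore the exact requirement for these families, however large $R$ is. When $L\geq R^3$, the requirement is determined to within one band for all families with $\min\{a,b\}\geq2L$. The uniqueness proof degenerates a scene to a graph on the endmembers and uses the parallel rigidity of that graph.
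\end{abstract}

\section{Introduction}

A pixel of a remotely sensed spectral image usually covers several materials. {\it Hyperspectral unmixing} (HU) is the task of recovering their spectra (the endmembers) and their proportions (the abundances) from the image alone \cite{Bioucas,Ma}. Under the {\it linear mixture model} (LMM), the first question is {\it identifiability}, i.e., whether noiseless data determine these two factors.

The classic answers use convex geometry. They need pure or well-spread pixels, and the number of bands has to grow with the number of materials \cite{Ma}. Qian {\it et al.} \cite{Qian} proposed to exploit the low rank of the abundance maps instead, which turns HU into an {\sf LL1} tensor decomposition. Ding, Fu, and Zhao \cite{Ding} developed a fast algorithm for this model, with low rank, nonnegativity, and the sum-to-one property all imposed as hard constraints. They support the model by a uniqueness theorem of De Lathauwer \cite{DeL}, and they point out that it allows linearly dependent endmembers. In fact, for a large image, the theorem asks for just two bands. Such a guarantee would be valuable for multispectral sensors, where materials can outnumber bands \cite{Lin}.

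Nonetheless, the theorem concerns unconstrained generic factors, and these never produce maps that sum to one. The gap is substantial. The constraint forces the joint column and row ranks of $R$ maps of rank $L$ to add up to at most $LR+1$, instead of $2LR$. Enlarging the image does not restore the lost rank. It is thus unclear whether any fixed number of bands identifies the model of \cite{Ding} as $R$ grows.

\noindent{\bf Contributions}:
We give a lower bound on the number of bands and a construction that attains it. All results concern noiseless data. The feasible scenes are covered by {\it types} $(a,b)$ with $a+b=LR+1$, and the image is assumed to have at least $a$ rows and $b$ columns.

\noindent$\bullet$ {\bf Two Bands Are Not Enough.}
For $R\geq5$, a generic scene of any type shares its two-band image with a continuum of other feasible scenes. If $L\geq3$, this remains true when the endmembers are known.

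\noindent$\bullet$ {\bf Three Bands Are Enough.}
For $R\geq5$, $L\geq4$, and $|a-b|\leq L-3$, three bands determine the endmembers and abundances of a generic scene uniquely. There is no upper limit on $R$, and no pure pixel is needed. None of the three {\sf LL1} factor matrices has full column rank in this regime.

\noindent$\bullet$ {\bf Bounds for Unbalanced Types.}
We give explicit lower and upper bounds for less balanced types. They differ by at most one band when $R\geq5$, $L\geq R^3$, and $\min\{a,b\}\geq2L$.

\noindent{\bf Notation.}
We write $[R]=\{1,\ldots,R\}$ and $N=LR$. The symbols $\one$, $e_i$, and $\mathrm I$ denote an all-one vector, a coordinate vector, and an identity matrix. The matrix $\Pi_r\in\RR^{N\times N}$ projects onto the $r$-th block of $L$ coordinates. For $u=(u_0,\ldots,u_K)$ and a vector or matrix $X$, we set $u\otimes X=(u_0X,\ldots,u_KX)$; the same notation is used for subspaces. The symbol $\circ$ denotes the outer product.

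\section{Preliminary}

\subsection{{\sf LL1}-Based HU}
Consider an image with $I\times J$ pixels, $K$ bands, and $R\geq2$ materials. Let $c_r\in\RR^K$ be the $r$-th endmember, $C=[c_1,\ldots,c_R]$, and let $S_r\in\RR^{I\times J}$ be the $r$-th abundance map. Under the LMM, the $k$-th band is
\begin{equation}\label{eq:lmm}
Y_k=\sum_{r=1}^Rc_{kr}S_r,\qquad k=1,\ldots,K.
\end{equation}
A {\it scene} is a pair $(\{S_r\},C)$ that satisfies the constraints of \cite{Ding}:
\begin{subequations}
\begin{align}
&\rank(S_r)\leq L,\qquad \sum_{r=1}^RS_r=\one\one^\top,\label{eq:cons}\\
&S_r\geq0,\qquad C\geq0.\label{eq:nonneg}
\end{align}
\end{subequations}
It is {\it positive} if all entries in \eqref{eq:nonneg} are strictly positive. It is {\it identifiable} if every scene with the same $R$, $L$, and $Y_1,\ldots,Y_K$ equals it up to relabeling the materials. Equivalently, the least-squares criterion of \cite{Ding}, with the exact rank constraint and no regularizer, has only the true global minimizer.

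\subsection{Known Identifiability Results}
The guarantee used in \cite{Ding} is the following.

\begin{Theorem}[{\cite{DeL}, in the form of \cite[Theorem 1]{Ding}}]\label{thm:old}
Let $S_r=A_rB_r^\top$, where $A_r\in\RR^{I\times L}$, $B_r\in\RR^{J\times L}$, and $C$ have a jointly absolutely continuous distribution. If $IJ\geq L^2R$ and
\[
\min\{\lfloor I/L\rfloor,R\}+\min\{\lfloor J/L\rfloor,R\}+\min\{K,R\}\geq2R+2,
\]
then \eqref{eq:lmm} almost surely determines the terms $S_r\circ c_r$ up to order.
\end{Theorem}

For $I,J\geq N$, the condition holds with $K=2$. Further generic conditions were obtained by Yang \cite{Yang} and by Domanov and De Lathauwer \cite{DDL}; the latter is the closest earlier work. Theorem~\ref{thm:old} continues to be used together with the sum-to-one constraint; see, e.g., \cite{Song}.

\subsection{Challenges Posed by the Sum-to-One Constraint}
$\bullet$ {\bf The Factors Are Not Generic.}
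With $A=[A_1,\ldots,A_R]$ and $B=[B_1,\ldots,B_R]$, the constraint reads $AB^\top=\one\one^\top$. Sylvester's rank inequality gives
\begin{equation}\label{eq:syl}
\rank(A)+\rank(B)\leq N+1.
\end{equation}
All feasible factors thus lie in a null set, about which the generic theorems say nothing.

\noindent$\bullet$ {\bf The Effective Tensor Is Small.}
The constraint does supply one free slab. With the {\it lifted endmembers} $\tc_r=(1,c_r)\in\RR^{K+1}$, we know
$\sum_r\tc_r\otimes S_r=(\one\one^\top,Y_1,\ldots,Y_K)$.
However, by \eqref{eq:syl}, this tensor compresses to size $a\times b\times(K+1)$ with $a+b\leq N+1$. Every generic bound collected in \cite[Table 1.1]{DDL} would require $K+1\geq R$ or $\max\{a,b\}>L(R-1)$. The second alternative forces $\min\{a,b\}\leq L$, where identifiability fails (see Theorem~\ref{thm:lower}). Even if genericity were granted, these bounds would therefore need at least $R-1$ bands.

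\section{Band Requirements of Structured {\sf LL1} Decomposition}

\subsection{A Parameterization of the Feasible Scenes}
We first need a notion of genericity that respects \eqref{eq:cons}. A {\it type} is a pair of positive integers $(a,b)$ with $a+b=N+1$. For $\Phi\in\RR^{I\times(a-1)}$, $\Psi\in\RR^{J\times(b-1)}$, and an invertible $G\in\RR^{N\times N}$, let
\begin{equation}\label{eq:param}
S_r=[\Phi,\one,0]\;G\Pi_rG^{-1}\;[0,\one,\Psi]^\top,\qquad r\in[R],
\end{equation}
where the zero blocks pad the outer factors to $N$ columns.

\begin{lemma}\label{lem:param}
The maps $\{S_r\}$ satisfy \eqref{eq:cons} if and only if they have the form \eqref{eq:param} for some type. For every type, the parameters $(\Phi,\Psi,G,C)$ that give a positive scene form a nonempty open set.
\end{lemma}

This splitting by ranks is analogous to the one for varieties of complexes \cite{DS}.

\begin{Def}
Let $I\geq a$ and $J\geq b$. A {\it generic scene of type $(a,b)$} is obtained by drawing $(\Phi,\Psi,G,C)$ from any absolutely continuous distribution on the open set in Lemma~\ref{lem:param}.
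\end{Def}

When $I,J\geq N$, the definition applies to every type. Generic scenes are positive, so they have no pure pixels. Their abundances may all be arbitrarily close to $1/R$.

\subsection{Lower Bound}
\begin{Theorem}[Two Bands Are Not Enough]\label{thm:lower}
Let $I\geq a$ and $J\geq b$. Suppose that $\min\{a,b\}\leq L$, or that
\begin{equation}\label{eq:delta}
\delta:=N(N+1-L)+KR-(K+1)ab>0.
\end{equation}
Then a generic scene of type $(a,b)$ almost surely shares its data with a continuum of positive scenes.

In particular, this happens for every type if $R\geq5$ and $K\leq2$. If in addition $L\geq3$, the scenes in the continuum can be taken to have the same endmembers.
\end{Theorem}

The proofs of Lemma~\ref{lem:param} and Theorem~\ref{thm:lower} are in Appendix~\ref{app:lower}. The theorem shows that the two-band guarantee of Theorem~\ref{thm:old} does not carry over to the constrained model, no matter how large the image is.

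\subsection{Attaining the Lower Bound}
Theorem~\ref{thm:lower} rests on a dimension count. Our main result is that one more band gives global uniqueness for the balanced types.

\begin{Theorem}[Identifiability]\label{thm:upper}
Let $R\geq5$, $L\geq4$, $K\geq3$, $I\geq a$, and $J\geq b$. Put $n=\min\{a,b,\lfloor N/2\rfloor\}$, and assume that
\begin{equation}\label{eq:suff}
n-2R\geq L-4,\qquad (K-1)(n-2R)\geq(L-4)(R-1).
\end{equation}
Then a generic scene of type $(a,b)$ is almost surely identifiable. The competing solutions may be of any type and need not satisfy \eqref{eq:nonneg}.
\end{Theorem}

Let $K^\star(a,b)$ be the least $K$ for which a generic scene of type $(a,b)$ is almost surely identifiable. If $R\geq5$, $L\geq4$, and $n-2R\geq L-4$, the two theorems give $K_{\rm lo}\leq K^\star\leq K_{\rm up}$, where
\begin{equation}\label{eq:bounds}
K_{\rm lo}=\left\lceil\frac{N(N+1-L)-ab}{ab-R}\right\rceil,\qquad
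K_{\rm up}=\max\left\{3,\;1+\left\lceil\frac{(L-4)(R-1)}{n-2R}\right\rceil\right\}.
\end{equation}

\begin{corollary}\label{cor}
Let $R\geq5$, $I\geq a$, and $J\geq b$.
\begin{enumerate}
\item If $L\geq4$ and $|a-b|\leq L-3$, then $K^\star(a,b)=3$.
\item If $L\geq R^3$ and $\min\{a,b\}\geq2L$, then $K^\star(a,b)\in\{K_{\rm lo},K_{\rm lo}+1\}$.
\end{enumerate}
\end{corollary}

Every $R\geq5$ and $L\geq4$ admit a type with $|a-b|\leq1$. Hence, three bands identify generic scenes of this type in an image with sides of about $LR/2$.

\subsection{Proof Idea}
The proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor} are in Appendices~\ref{app:center}--\ref{app:final}. There are three steps.

First, we remove the all-one direction from the column space. The maps then sum to zero, and the best one can hope for is uniqueness up to $c_r\mapsto\lambda c_r+t$. Any two solutions for generic data are tangent to the same set of attainable data. We convert this fact into a {\it linear} system that every solution has to satisfy. Global uniqueness thereby reduces to rank conditions, which can be checked at a single point.

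Second, we construct such a point from a graph whose vertices are the materials. An edge $\{r,s\}$ contributes a diagonal entry $+1$ to one map and $-1$ to the other, so the data record $c_r-c_s$. The rank conditions then follow from {\it parallel rigidity}: the edge directions of a suitable graph determine its vertices up to translation and scale. An off-diagonal entry couples two edges, and so up to four lifted endmembers. These can be independent only if $K+1\geq4$, which is where three bands enter.

Third, the direction removed in the first step fixes $\lambda$ and $t$.

\begin{remark}
Several ingredients are borrowed. Comparing the tangent spaces of two decompositions is the approach of Chiantini and Ottaviani \cite{CO}, applied to block terms in \cite{Yang}. Computing tangent spaces at a degenerate point is standard; see, e.g., \cite{AOP}. These works treat terms that vary independently, which \eqref{eq:cons} rules out. Our matrices $T_k$ and $P_k$ are compressions of commuting matrices, a viewpoint used for overcomplete decompositions in \cite{Koiran}. Parallel (or bearing) rigidity is classical \cite{Whiteley,ZZ}. The proof also invokes a theorem of \cite{DDL} and one of Rado \cite{Rado}, both stated where they are used.
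\end{remark}

\begin{remark}
Some restriction on $L$ is needed. For $L=1$ and $K=3$, we have $\delta\geq R-1>0$, so three bands fail for every type. We do not settle $L\in\{2,3\}$. We also make no claim about noise, or about whether gradient projection reaches the unique solution.
\end{remark}

\section{Worked Examples}
The numbers in this section are evaluations of the bounds, not simulations.

Consider $I=J=100$, $L=30$, and $R=5$, which are sizes used in the synthetic experiments of \cite{Ding}. The condition of Theorem~\ref{thm:old} fails for every $K$, since $3+3+5<12$. By Corollary~\ref{cor}, three bands identify a generic scene of any type with $62\leq a\leq89$. With two bands, the ambiguity has dimension at least $\delta\geq1060$.

Table~\ref{tab} shows how the requirement grows as the type becomes unbalanced.

\begin{table}[h]
\centering
\caption{Bounds \eqref{eq:bounds} on the number of bands for $R=10$ and $L=100$ (so $a=1001-b$).}
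\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$b$ & 500 & 452 & 400 & 320 & 250 & 200 & 150\\ \hline
$K_{\rm lo}$ & 3 & 3 & 3 & 4 & 4 & 5 & 7\\ \hline
$K_{\rm up}$ & 3 & 3 & 4 & 4 & 5 & 6 & 8\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}
The sum-to-one constraint changes the number of bands that {\sf LL1}-based HU needs. With five or more materials, two bands do not identify a generic scene. For $L\geq4$ and nearly balanced types, three bands do, regardless of the number of materials. The exact requirement for all unbalanced types, and an efficient algorithm with a three-band guarantee, remain open.

\appendices

\section{Proofs of Lemma~\ref{lem:param} and Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:param}}
The maps \eqref{eq:param} have rank at most $L$, and their sum is $[\Phi,\one,0][0,\one,\Psi]^\top=\one\one^\top$.

Conversely, write $S_r=A\Pi_rB^\top$ with $AB^\top=\one\one^\top$. Let $u$ be the first row of $A$. Let $W$ be the span of the differences between rows of $A$, and put $a=1+\dim W$. Then $WB^\top=0$ and $uB^\top=\one^\top$, so $u\notin W$. Choose an invertible $G$ whose first $a-1$ rows are a basis of $W$ and whose $a$-th row is $u$. Then $A=[\Phi,\one,0]G$ and $GB^\top=[0,\one,\Psi]^\top$ for some $\Phi$ and $\Psi$. This is \eqref{eq:param}.

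Positivity is an open condition. It holds for $C>0$, $\Phi=0$, $\Psi=0$, and an orthogonal $G$ with $a$-th row $\one^\top/\sqrt N$, because then $S_r=\one\one^\top/R$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lower}}
Rewrite \eqref{eq:param} as
\begin{equation}\label{eq:core}
S_r=[\Phi,\one]\,M_r\,[\one,\Psi]^\top,\qquad M_r=[\mathrm I_a,0]\,G\Pi_rG^{-1}\,[0,\mathrm I_b]^\top.
\end{equation}
Here $\sum_rM_r=e_ae_1^\top$. Both $[\Phi,\one]$ and $[\one,\Psi]$ have full column rank almost surely.

{\it Case $\min\{a,b\}\leq L$.} Every linear combination of the maps has rank at most $L$. Replace $(S_1,S_2,c_2)$ by
\[
\big(S_1+\varepsilon S_2,\;(1-\varepsilon)S_2,\;(c_2-\varepsilon c_1)/(1-\varepsilon)\big).
\]
For small $\varepsilon$, this is a positive scene with the same data. If $K+1<R$, one can instead keep $C$ and use $S_r+\varepsilon\gamma_r\one\one^\top$, where $\gamma\neq0$ and $\sum_r\gamma_r\tc_r=0$.

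{\it Case $\min\{a,b\}>L$.} Let $\mathcal M$ be the set of $R$-tuples of rank-$L$ matrices with sum $e_ae_1^\top$ whose column spaces span $\RR^a$ and whose row spaces span $\RR^b$. Almost every $G$ gives a point of $\mathcal M$. The rank-$L$ matrices form a manifold of dimension $L(N+1-L)$. Summation is a submersion at tuples whose column spaces span $\RR^a$. Hence $\mathcal M$ is a manifold of dimension $N(N+1-L)-ab$.

Every point of $\mathcal M$ comes from some $G$. Indeed, write $M_r=A\Pi_rB^\top$, where $A$ and $B$ have full row rank. Append to $A$ the last $b-1$ rows of a left inverse of $B^\top$. The resulting $G$ satisfies $GB^\top=[0,\mathrm I_b]^\top$ and is invertible.

By Sard's theorem, the rational map $(G,C)\mapsto(\{M_r\},C)$ has a Jacobian of rank $\dim\mathcal M+KR$ somewhere, and hence almost everywhere. The rational map $(G,C)\mapsto(\sum_rc_{kr}M_r)_{k=1}^K$ has rank at most $Kab$, and this rank is locally constant almost everywhere. Its level set through almost every point is thus locally a manifold, along which the first map has rank at least $\delta$. If $\delta>0$, this gives a continuum of scenes with the same data, and the nearby ones are positive. With $C$ held fixed, the same argument applies if $\delta-KR>0$.

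Finally, let $R\geq5$ and $K=2$. Since $4ab\leq(N+1)^2$,
\[
4\delta\geq N(N-4L-2)+8R-3.
\]
The factor $N-4L-2=L(R-4)-2$ is negative only for $(L,R)=(1,5)$, where the right-hand side equals $32$. Hence $\delta>0$. If $L\geq3$, the factor is at least $1$, so $\delta>2R$. Passing to $K=1$ decreases neither $\delta$ nor $\delta-KR$, since $ab\geq N\geq R$. \hfill$\square$

\section{Uniqueness for Maps That Sum to Zero}\label{app:center}

In this appendix and the next, $R\geq5$, $L\geq4$, $K\geq3$, and $p\geq q\geq L$ are integers with $p+q=N$.

\subsection{The Parameter Manifold}
Let $\cD$ be the set of pairs $(H,C)$ such that $C\in\RR^{K\times R}$ and $H=(H_1,\ldots,H_R)$ has the following properties: the $H_r\in\RR^{p\times q}$ have rank at most $L$ and sum to zero, their column spaces $\cA_r$ span $\RR^p$, and their row spaces $\cB_r$ span $\RR^q$. Sylvester's inequality gives $\sum_r\rank(H_r)\geq p+q$, so each rank equals $L$. We write
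\[
H_r=A_rB_r^\top=A\Pi_rB^\top,\qquad AB^\top=0,
\]
where $A\in\RR^{p\times N}$ and $B\in\RR^{q\times N}$ have full row rank.

The tangent space to the rank-$L$ matrices at $H_r$ is
\begin{equation}\label{eq:tan}
\cT_r=\spn\{xy^\top:\ x\in\cA_r\ \text{or}\ y\in\cB_r\}.
\end{equation}
Since $\sum_r\cT_r=\RR^{p\times q}$, the set $\cD$ is a semialgebraic manifold. Its tangent vectors are the pairs $(\dot H,\dot C)$ with $\dot H_r\in\cT_r$ and $\sum_r\dot H_r=0$.

The manifold is parameterized by $(G,C)$ through
\begin{equation}\label{eq:H}
H_r=[\mathrm I_p,0]\,G\Pi_rG^{-1}\,[0,\mathrm I_q]^\top,
\end{equation}
on the Zariski-open set where all $H_r$ have rank $L$. This map is onto: form $G$ by appending a left inverse of $B^\top$ to $A$. It is also a submersion. To see this, write a tangent vector as $\dot H_r=\dot A\Pi_rB^\top+A\Pi_r\dot B^\top$ with $\dot AB^\top+A\dot B^\top=0$. We need $\dot G$ with first $p$ rows $\dot A$ and $\dot GB^\top+G\dot B^\top=0$. The first $p$ rows of this equation already hold, and the others can be solved since $B^\top$ has full column rank. Consequently, ``almost every'' has the same meaning on $\cD$ and for $(G,C)$.

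The data map is $f(H,C)=(X_1,\ldots,X_K)$, where
\[
X_k=\sum_rc_{kr}H_r=AD_kB^\top,\qquad D_k=\sum_rc_{kr}\Pi_r.
\]
It is invariant under the {\it homotheties}
\begin{equation}\label{eq:hom}
(H_r,c_r)\mapsto(H_r/\lambda,\;\lambda c_r+t),\qquad\lambda\neq0,\quad t\in\RR^K.
\end{equation}

\subsection{Regular Frames}
We will need limits of points of $\cD$ at which the $H_r$ lose rank. A {\it frame} is a tuple $(\cA_r,\cB_r,H_r,c_r)_{r\in[R]}$, where $\cA_r\subseteq\RR^p$ and $\cB_r\subseteq\RR^q$ are $L$-dimensional subspaces containing the columns and rows of $H_r$, the $H_r$ sum to zero, and $H\neq0$. Each point of $\cD$ defines a frame. For any frame, define $\cT_r$ by \eqref{eq:tan}, and set
\[
U_A=\sum_r\tc_r\otimes\cA_r,\qquad U_B=\sum_r\tc_r\otimes\cB_r,\qquad
\cJ(\dot H,\dot C)=\sum_r\big(\tc_r\otimes\dot H_r+(0,\dot c_r)\otimes H_r\big).
\]
The domain of $\cJ$ is $\cT_1\times\cdots\times\cT_R\times\RR^{K\times R}$. Its kernel contains the $(K+1)$-dimensional space
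\begin{equation}\label{eq:triv}
\dot H_r=-\lambda H_r,\qquad\dot c_r=\lambda c_r+t.
\end{equation}
A {\it normal} is a tuple $Z=(Z_0,\ldots,Z_K)$ of $p\times q$ matrices orthogonal to $\range\cJ$. Consider the following linear system in the unknowns $T_k\in\RR^{p\times p}$ and $P_k\in\RR^{q\times q}$:
\begin{equation}\label{eq:sys}
\sum_{k=1}^KT_kZ_k=\sum_{k=1}^KZ_kP_k\qquad\text{for every normal }Z.
\end{equation}

\begin{Def}
A frame is {\it regular} if the following hold.
\begin{itemize}
\item[(R1)] The sums defining $U_A$ and $U_B$ are direct. There are $x\in\RR^p$ and $y\in\RR^q$ such that $u\otimes x\notin U_A$ and $u\otimes y\notin U_B$ for all nonzero $u\in\RR^{K+1}$.
\item[(R2)] $\dim\ker\cJ=K+1$.
\item[(R3)] The solution space of \eqref{eq:sys} has dimension at most $2pq+K+1$.
\end{itemize}
\end{Def}

\begin{lemma}\label{lem:open}
If some regular frame is a limit of frames of points of $\cD$, then almost every point of $\cD$ is regular.
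\end{lemma}
\begin{proof}
For fixed $x$ and $y$, (R1) is a linear independence condition. The spaces $\cT_r$ have constant dimension and vary continuously with the frame. By \eqref{eq:triv}, (R2) says that $\cJ$ has the largest possible rank. Where it holds, the space of normals varies continuously, and (R3) is a lower bound on the rank of a continuously varying matrix. So regularity is an open condition, and some point of $\cD$ is regular.

In the coordinates $(G,C)$, the space $\range\cJ$ is spanned by vectors with rational entries. Near a regular point, Cramer's rule gives a rational basis of the normals. Thus (R1)--(R3) follow from the nonvanishing of finitely many rational functions, none of which is identically zero.
\end{proof}

We next identify the solutions of \eqref{eq:sys}. At a point of $\cD$, choose right inverses $A^\dagger$ and $B^\dagger$, and put
\[
\bar T_k=(AD_kA^\dagger)^\top,\qquad\bar P_k=BD_kB^\dagger.
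\]

\begin{lemma}\label{lem:sol}
At any point of $\cD$, and for all $\lambda\in\RR$, $t\in\RR^K$, and $E,E'\in\RR^{p\times q}$, the matrices
\begin{equation}\label{eq:sols}
T_k=\lambda\bar T_k+t_k\mathrm I+EX_k^\top,\qquad P_k=\lambda\bar P_k+t_k\mathrm I+X_k^\top E'
\end{equation}
solve \eqref{eq:sys}. Under {\rm(R1)}, the columns of the $X_k$ span $\RR^p$, their rows span $\RR^q$, and $T_1=\cdots=T_K=0$ implies $(\lambda,t,E)=0$. At a regular point, \eqref{eq:sols} gives all solutions.
\end{lemma}
\begin{proof}
A normal is orthogonal to every $\tc_r\otimes\cT_r$. This means that
\[
A^\top Z_0+\sum_kD_kA^\top Z_k=0,\qquad Z_0B+\sum_kZ_kBD_k=0.
\]
Multiply the first identity on the left by $(A^\dagger)^\top$ and by $B$. Multiply the second on the right by $B^\dagger$ and by $A^\top$. We get
\[
\sum_k\bar T_kZ_k=-Z_0=\sum_kZ_k\bar P_k,\qquad\sum_kX_k^\top Z_k=0,\qquad\sum_kZ_kX_k^\top=0.
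\]
Hence \eqref{eq:sols} solves \eqref{eq:sys}.

Under (R1), the map
\begin{equation}\label{eq:iso}
z\mapsto(Az,AD_1z,\ldots,AD_Kz)=\sum_r\tc_r\otimes A\Pi_rz
\end{equation}
is an isomorphism from $\RR^N$ onto $U_A$. If $X_kv=0$ for all $k$, it sends $B^\top v$ to zero, so $v=0$. Thus the rows of the $X_k$ span $\RR^q$. The claim for columns follows in the same way from $U_B$.

Suppose that all $T_k$ vanish. Then \eqref{eq:iso} sends $(\lambda A^\dagger+B^\top E^\top)x$ to $(\lambda,-t)\otimes x$. By (R1), $\lambda=0$ and $t=0$. Now $EX_k^\top=0$ for all $k$, so $E=0$. If all $P_k$ vanish as well, then $E'=0$. The solutions \eqref{eq:sols} therefore form a space of dimension $2pq+K+1$, and (R3) leaves room for no others.
\end{proof}

\subsection{From Regularity to Uniqueness}
We use the following result on unconstrained factors.

\begin{lemma}[{\cite[Theorem 2.17]{DDL}}]\label{lem:ddl}
Let $I_2\geq2L$ and $LR\leq\min\{(I_1-1)(I_2-1),I_3\}$. For almost all $u_r\in\RR^{I_1}$, $V_r\in\RR^{I_2\times L}$, and $W_r\in\RR^{I_3\times L}$, the tensor $\sum_{r=1}^Ru_r\circ(V_rW_r^\top)$ has only one decomposition into $R$ terms of this form, up to their order.
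\end{lemma}

\begin{proposition}\label{pro:center}
Suppose that almost every point of $\cD$ is regular. Then almost every $(H,C)\in\cD$ has the following property. If $\rank(H'_r)\leq L$, $\sum_rH'_r=0$, and $\sum_rc'_{kr}H'_r=X_k$ for all $k$, then $(H',C')$ is obtained from $(H,C)$ by a homothety \eqref{eq:hom} and a relabeling.
\end{proposition}
\begin{proof}
{\it Step 1: excluding a null set.}
We use standard facts on the dimension and stratification of semialgebraic sets \cite[Chapters 2 and 9]{BCR}. The differential $df$ is the restriction of $\cJ$ to $\sum_r\dot H_r=0$, with the zero slab of index $0$ omitted. So $\ker df=\ker\cJ$. Its rank is at most $d:=\dim\cD-K-1$, with equality at regular points. Hence $\dim f(\cD)=d$.

Outside a semialgebraic subset of dimension less than $d$, the set $f(\cD)$ is locally a $d$-dimensional $C^1$ submanifold. The points of $\cD$ that violate (R1) form a semialgebraic set of dimension less than $\dim\cD$. This set is invariant under homotheties, since these act on the $\tc_r$ by an invertible linear map. It is thus a union of $(K+1)$-dimensional orbits on which $f$ is constant, and its image also has dimension less than $d$. The preimages of these two small subsets of $f(\cD)$ are null, because $df$ has rank $d$ almost everywhere. Take a regular $(H,C)$ outside them.

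By Lemma~\ref{lem:sol}, the columns and rows of the $X_k$ span $\RR^p$ and $\RR^q$. Any competitor $(H',C')$ therefore lies in $\cD$. By our choice, it satisfies (R1). Moreover, the range of $df$ at $(H',C')$ is contained in the tangent space of $f(\cD)$, which equals the range of $df$ at $(H,C)$.

{\it Step 2: the competitor solves the same system.}
Primes denote objects attached to $(H',C')$. Let $Z$ be a normal at $(H,C)$. Then $(Z_1,\ldots,Z_K)$ is orthogonal to the range of $df$ at both points. So the functional $\langle(0,Z_1,\ldots,Z_K),\cJ'(\dot H,\dot C)\rangle$ vanishes whenever $\sum_r\dot H_r=0$. It thus equals $-\langle Z'_0,\sum_r\dot H_r\rangle$ for some $Z'_0$. In other words, $(Z'_0,Z_1,\ldots,Z_K)$ is a normal at $(H',C')$.

The system \eqref{eq:sys} does not involve $Z_0$. Hence $(\bar T',\bar P')$ solves the system of $(H,C)$, and Lemma~\ref{lem:sol} gives
\begin{equation}\label{eq:T'}
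\bar T'_k=\lambda\bar T_k+t_k\mathrm I+EX_k^\top,\qquad k=1,\ldots,K.
\end{equation}
Here $\lambda\neq0$. Otherwise $\bar T'_k-t_k\mathrm I-EX_k^\top=0$ for all $k$, contradicting Lemma~\ref{lem:sol} at $(H',C')$.

{\it Step 3: recovering the terms.}
Since $\RR^N=\range A^\dagger\oplus\range B^\top$, the map \eqref{eq:iso} shows that
\[
U_A=\{(w,\;\bar T_1^\top w+X_1v,\;\ldots,\;\bar T_K^\top w+X_Kv):\ w\in\RR^p,\ v\in\RR^q\}.
\]
The same formula holds for $U'_A$, with $\bar T'_k$ in place of $\bar T_k$. By \eqref{eq:T'}, $U'_A=\sum_r(1,\lambda c_r+t)\otimes\cA_r$. After applying the inverse homothety to $(H',C')$, we may assume that $U'_A=U_A$.

Consider the $(K+1)\times p\times N$ tensor $\sum_r\tc_r\circ(A\Pi_r)$. Its $N$ slabs lie in $U_A=U'_A$. Expanding them in the basis of $U'_A$ given by the columns of the $A'_r$ yields a second decomposition $\sum_r\tc'_r\circ(A'_rW_r^\top)$. We have $p\geq N/2\geq\max\{2L,10\}$, so $K(p-1)\geq2p\geq N$. Uniqueness is unaffected by rescaling the $u_r$ or by an invertible change of basis in the third mode. Lemma~\ref{lem:ddl} therefore applies to this tensor for almost every $(A,C)$, and hence for almost every $(G,C)$.

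After relabeling, $\tc'_r=\tc_r$ and $\cA'_r=\cA_r$. Finally, $\sum_r\tc_r\otimes(H_r-H'_r)=0$, and the columns of $H_r-H'_r$ lie in $\cA_r$. Directness of $U_A$ gives $H'=H$.
\end{proof}

\section{A Regular Frame Built from a Graph}\label{app:graph}

\begin{proposition}\label{pro:graph}
Put $\ell=L-4$, $m=q-2R$, and $\kappa=K-1$. If
\begin{equation}\label{eq:ml}
m\geq\ell,\qquad\kappa m\geq\ell(R-1),
\end{equation}
then some regular frame is a limit of frames of points of $\cD$.
\end{proposition}

The rest of this appendix proves the proposition.

\subsection{Construction}
Choose $C$ such that any $\min\{K+1,R\}$ of the $\tc_r$ are independent. In particular, any four are. For a nonempty $F\subseteq[R]$, let $V(F)=\spn\{c_r-c_s:r,s\in F\}$.

We form a multigraph on $[R]$ with two kinds of edges.
\begin{itemize}
\item The set $\cE_0$ of {\it base edges} consists of $\{r,r+1\}$ and $\{r,r+2\}$, modulo $R$. These are $2R$ distinct edges, four at each vertex.
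\item The set $\cE_1$ of {\it extra edges} is obtained by splitting the first $2m$ terms of the periodic sequence $1,2,\ldots,R,1,2,\ldots$ into $m$ consecutive pairs.
\end{itemize}
Let $d_r$ be the number of extra edges at $r$. These numbers differ by at most one. They are at most $\ell$, since $2q\leq N$ gives $2m\leq\ell R$.

Index the $q$ columns by the edges. Index the $p$ rows by the edges and by a set $\mathcal P$ of $p-q=\sum_r(\ell-d_r)$ {\it pendant} indices, of which $\ell-d_r$ are attached to vertex $r$. For an index $i$, let $F_i$ be its set of vertices. Thus $|F_i|=2$ for an edge and $|F_i|=1$ for a pendant index. Orient the edges, and let $\sigma_{rg}\in\{0,\pm1\}$ be the signed incidence of vertex $r$ and edge $g$.

For each $i\in\mathcal P$, choose a generic vector $\phi_i\in\RR^q$ supported on $\cE_1$. Define
\begin{equation}\label{eq:frame}
\begin{aligned}
\cA_r&=\spn\{e_i:r\in F_i\},\\
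\cB_r&=\spn\big(\{e_g:g\text{ an edge at }r\}\cup\{\phi_i:i\text{ pendant at }r\}\big),\\
H_r&=\sum_g\sigma_{rg}\,e_ge_g^\top.
\end{aligned}
\end{equation}
Both subspaces have dimension $4+d_r+(\ell-d_r)=L$; for $\cB_r$, this uses $m\geq\ell$. So \eqref{eq:frame} is a frame.

To see that it is a limit of points of $\cD$, let
\[
H_r(\varepsilon)=\sum_{g:\,\sigma_{rg}=1}\Big(e_g-\varepsilon\sum_{i\in\mathcal P}\phi_i(g)e_i\Big)e_g^\top
-\sum_{g:\,\sigma_{rg}=-1}e_ge_g^\top
+\varepsilon\sum_{i\text{ pendant at }r}e_i\phi_i^\top.
\]
These matrices sum to zero. For small $\varepsilon\neq0$, each is a sum of $L$ rank-one terms with independent left vectors and independent right vectors. Its row space is $\cB_r$, and its column space tends to $\cA_r$. Every coordinate vector lies in one of the column spaces, and likewise for the row spaces. Hence $(H(\varepsilon),C)\in\cD$, and its frame converges to \eqref{eq:frame}.

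\subsection{Rigidity of the Base Graph}
\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item Suppose that $x_1,\ldots,x_R\in\RR^K$ satisfy $x_r-x_s\in V(\{r,s\})$ for all base edges $\{r,s\}$, with at most one exception. Then $x_r=\lambda c_r+t$ for some $\lambda\in\RR$ and $t\in\RR^K$.
\item For any edge $i$ and any $\omega_i\perp V(F_i)$, there are vectors $\omega_g\perp V(F_g)$, $g\in\cE_0\setminus\{i\}$, such that $\sum_{g\in\cE_0\cup\{i\}}\sigma_{rg}\omega_g=0$ for all $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
After a cyclic relabeling, the exceptional edge is $\{R,1\}$ or $\{R,2\}$. Since $R\geq5$, the triangles $\{r,r+1,r+2\}$ with $1\leq r\leq R-2$ avoid it. Write $x_r-x_s=\lambda_{rs}(c_r-c_s)$ on their edges. The endmembers of a triangle are not collinear, so summing around it shows that its three multipliers agree. Consecutive triangles share an edge. This proves the first claim.

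For the second, consider the functional $x\mapsto\sum_r\sigma_{ri}\omega_i^\top x_r$. By the first claim, it vanishes on the common kernel of the functionals $x\mapsto\sum_r\sigma_{rg}\omega^\top x_r$, where $g\in\cE_0\setminus\{i\}$ and $\omega\perp V(F_g)$. It is therefore a linear combination of them.
\end{proof}

\subsection{The Subspace Attached to a Row}
A matrix belongs to $\cT_r$ exactly when its $i$-th row lies in $\cB_r$ for all $i$ with $r\notin F_i$. Hence the rows of $\sum_r\tc_r\otimes\dot H_r$ vary independently, and the $i$-th one ranges over $U_{F_i}$, where
\begin{equation}\label{eq:UF}
U_F=\sum_{r\in F}\tc_r\otimes\RR^q+\sum_{r\notin F}\tc_r\otimes\cB_r.
\end{equation}
Note that $U_\emptyset=U_B$. The space $U_F$ is spanned by
\begin{equation}\label{eq:gens}
\tc_r\otimes e_g\quad(r\in F\cup F_g)\qquad\text{and}\qquad\tc_r\otimes\phi_i\quad(i\text{ pendant at }r\notin F).
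\end{equation}
Only vectors of the first kind involve base columns.

\begin{lemma}\label{lem:rows}
For generic $\{\phi_i\}$, the sum \eqref{eq:UF} is direct whenever $|F|\leq2$. Moreover, $\bigcap_iU_{F_i}=U_B$, where $i$ runs over all rows.
\end{lemma}
\begin{proof}
{\it Directness.} It suffices to show that, for each $F$ with $|F|=2$, the vectors \eqref{eq:gens} are independent for some choice of $\{\phi_i\}$. Those of the first kind are independent, because $|F\cup F_g|\leq4$. We work modulo their span.

Rado's theorem \cite{Rado} states that independent vectors can be selected, one from each member of a finite family of subspaces, if every $j$ members span a space of dimension at least $j$, for all $j$. Here each pendant index at $r\notin F$ contributes the image of $\tc_r\otimes\RR^{\cE_1}$. So we must show that, for every $W\subseteq[R]\setminus F$, the images for $r\in W$ span a space of dimension at least $\sum_{r\in W}(\ell-d_r)$.

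Put $w=|W|$ and $o_g=|F_g\setminus(F\cup W)|\in\{0,1,2\}$. The dimension in question is
\[
\sum_{g\in\cE_1}\Big(\min\{K+1,\,2+w+o_g\}-\big(2+o_g+|F_g\cap W|\big)\Big)
=\sum_{g\in\cE_1}\min\{\kappa-o_g,\,w\}-\sum_{r\in W}d_r.
\]
It remains to show that $\Sigma:=\sum_{g\in\cE_1}\min\{\kappa-o_g,w\}$ is at least $\ell w$. We use \eqref{eq:ml} and $\sum_{g\in\cE_1}o_g\leq\ell(R-2-w)$.
\begin{itemize}
\item If $w\leq\kappa-2$, then $\Sigma=mw\geq\ell w$.
\item If $w\geq\kappa$, then $\Sigma=\kappa m-\sum_go_g\geq\ell(w+1)$.
\item If $w=\kappa-1$, each summand is at least $w-o_g/2$, and $\sum_go_g\leq\ell(R-1-\kappa)\leq\kappa(m-\ell)$. Thus $\Sigma\geq\ell w+(w-\kappa/2)(m-\ell)\geq\ell w$, since $\kappa\geq2$.
\end{itemize}

{\it Intersection.} Clearly $U_B\subseteq U_{F_i}$ for all $i$. For the reverse inclusion, there are three cases.

If $|\mathcal P|\geq2$, then two distinct vertices $r$ and $s$ carry pendant indices, because the $d_r$ differ by at most one. Directness for $F=\{r,s\}$ gives $U_{\{r\}}\cap U_{\{s\}}=U_B$.

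If $\mathcal P=\emptyset$, the $g$-th column of any element of $U_{F_g}$ lies in $\spn\{\tc_r:r\in F_g\}$. Imposing this for all edges $g$ gives exactly $U_B$.

If $|\mathcal P|=1$, then $2m=\ell R-1$. So $R$ is odd, the pendant index is at vertex $R$, and $\cE_1$ contains $\{1,2\},\{3,4\},\ldots,\{R-2,R-1\}$. The single vector $\phi$ is nonzero on every extra edge. An element of the intersection lies in $U_{\{R\}}$, so modulo $U_B$ it has the form $\tc_R\otimes\beta$.

For $1\leq r\leq R-2$, expand $\tc_R\otimes\beta$ in the vectors \eqref{eq:gens} for $F=\{r,r+1\}$. Let $\lambda_r$ be the coefficient of $\tc_R\otimes\phi$. Suppose that an edge $g$ avoids $R$ and meets $F$. Then $|F\cup F_g|\leq3$, so $\tc_R$ is independent of the lifted endmembers indexed by $F\cup F_g$. This forces $\beta(g)=\lambda_r\phi(g)$. For $r\leq R-3$, an extra edge that contains $r+1$ and avoids $R$ shows that $\lambda_r=\lambda_{r+1}$. Every edge avoiding $R$ meets one of these sets $F$. Hence $\beta-\lambda_1\phi$ is supported on the edges at $R$, and $\beta\in\cB_R$.
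\end{proof}

\subsection{Verification of {\rm(R1)} and {\rm(R2)}}
The sum $U_A=\bigoplus_i\spn\{\tc_r:r\in F_i\}\otimes e_i$ is direct, and so is $U_B$ by Lemma~\ref{lem:rows}. Let $g$ and $h$ be the base edges $\{1,2\}$ and $\{3,4\}$. If $u\otimes(e_g+e_h)$ lies in $U_A$ or in $U_B$, then
$u\in\spn\{\tc_1,\tc_2\}\cap\spn\{\tc_3,\tc_4\}=\{0\}$.
This proves (R1).

Let $\cJ(\dot H,\dot C)=0$. For a base edge $g=\{r,s\}$, the entry $(g,g)$ of this equation gives $(0,\dot c_r-\dot c_s)\in\spn\{\tc_r,\tc_s\}$. That is, $\dot c_r-\dot c_s\in V(F_g)$. By Lemma~\ref{lem:rigid}, $\dot c_r=\lambda c_r+t$. After subtracting \eqref{eq:triv}, we have $\dot C=0$. Directness of $U_{F_i}$, applied to each row, then gives $\dot H=0$. This proves (R2).

\subsection{Verification of {\rm(R3)}}
For a tuple $Z$, put $z(i,g)=(Z_1(i,g),\ldots,Z_K(i,g))\in\RR^K$. Then $Z$ is a normal if and only if
\begin{equation}\label{eq:normal}
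\big(Z_0(i,:),\ldots,Z_K(i,:)\big)\perp U_{F_i}\ \text{ for all }i,\qquad
\sum_g\sigma_{rg}\,z(g,g)=0\ \text{ for all }r.
\end{equation}
In a base column $g$, the first condition says that the affine function $c\mapsto Z_0(i,g)+z(i,g)^\top c$ vanishes at $c_r$ for all $r\in F_i\cup F_g$. A suitable $Z_0(i,g)$ exists exactly when $z(i,g)\perp V(F_i\cup F_g)$.

Let $(T,P)$ solve \eqref{eq:sys}. Put $\tau_{i'i}=(T_k(i',i))_{k=1}^K$ and $\pi_g=(P_k(g,g))_{k=1}^K$.

{\it Step 1: normals with one entry.}
Let $g$ be a base edge, let $i\neq g$ be a row, and let $z\perp V(F_i\cup F_g)$. There is a normal supported on the entry $(i,g)$ with $z(i,g)=z$. Column $g$ of \eqref{eq:sys} for these normals gives
\begin{equation}\label{eq:one}
\tau_{i'i}\in V(F_i\cup F_g)\quad(i'\neq i),\qquad\tau_{ii}-\pi_g\in V(F_i\cup F_g).
\end{equation}
For any row $i$ and any $r\in F_i$, there are two base edges $g=\{r,s\}$ and $h=\{r,s'\}$ with $s,s'\notin F_i$. Any four endmembers are affinely independent, so
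\begin{equation}\label{eq:cap}
V(F_i\cup F_g)\cap V(F_i\cup F_h)=V(F_i).
\end{equation}
Hence $\tau_{i'i}\in V(F_i)$ for all $i'\neq i$.

{\it Step 2: diagonal normals.}
Let $g$ be a base edge and $\omega\perp V(F_g)$. The second part of Lemma~\ref{lem:rigid} gives a normal supported on diagonal entries, with $z(g,g)=\omega$. The entry $(g,g)$ of \eqref{eq:sys} yields $\tau_{gg}-\pi_g\in V(F_g)$. Together with \eqref{eq:one}, this gives
\begin{equation}\label{eq:diag}
\tau_{ii}-\tau_{gg}\in V(F_i\cup F_g)\qquad\text{for all rows }i\text{ and all }g\in\cE_0.
\end{equation}

{\it Step 3: concurrent lines.}
Attach to each base edge $g$ the line $\tau_{gg}+V(F_g)$ in $\RR^K$. If $g$ and $h$ share a vertex, then $V(F_g\cup F_h)=V(F_g)+V(F_h)$, so their lines meet by \eqref{eq:diag}. At a vertex $r$, any three of the four lines have independent directions. Three lines that meet pairwise and are not coplanar are concurrent. Hence all four pass through one point $x_r$.

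For a base edge $g=\{r,s\}$, both $x_r$ and $x_s$ lie on its line. Lemma~\ref{lem:rigid} gives $x_r=\lambda c_r+t$. By \eqref{eq:diag} and \eqref{eq:cap}, $\tau_{ii}\in x_r+V(F_i)$ for every row $i$ and every $r\in F_i$.

Thus, once $(\lambda,t)$ is fixed, each of the $p$ vectors $\tau_{i'i}$ with a given $i$ is determined modulo $V(F_i)$. This space is a line for the $q$ edges and is zero for pendant indices. So the possible $T$ form a space of dimension at most $pq+K+1$.

{\it Step 4: solutions with $T=0$.}
In this case, for every column $g$, the vector $v_g=(0,P_1(:,g),\ldots,P_K(:,g))$ is orthogonal to every row of every normal. We claim that every vector in $U_{F_i}^\perp$ is the $i$-th row of a normal. Place it in row $i$. If $i$ is pendant, then \eqref{eq:normal} already holds. If $i$ is an edge, then $z(i,i)\perp V(F_i)$. The second part of Lemma~\ref{lem:rigid} then supplies diagonal entries in other rows that complete \eqref{eq:normal}.

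By Lemma~\ref{lem:rows}, $v_g\in\bigcap_iU_{F_i}=U_B$. The space $U_B$ has dimension $N$, and its first block ranges over $\sum_r\cB_r=\RR^q$. Its elements with first block zero therefore form a space of dimension $p$. So the solutions with $T=0$ form a space of dimension at most $pq$.

Steps 3 and 4 give the bound $2pq+K+1$. This proves (R3) and Proposition~\ref{pro:graph}. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:upper} and Corollary~\ref{cor}}\label{app:final}

\subsection{Proof of Theorem~\ref{thm:upper}}
Transposing the maps turns type $(a,b)$ into type $(b,a)$. On the parameters, it replaces $G$ by $G^{-\top}$ with its rows reversed, and swaps $\Phi$ and $\Psi$ with their columns reversed. This preserves null sets, so we may assume that $a\geq b$.

Put $p=a-1$ and $q=b$. Then $p+q=N$ and $\min\{p,q\}=n$. Split the matrix $M_r$ in \eqref{eq:core} into its first $p$ rows $H_r$ and its last row $v_r^\top$. The $H_r$ are given by \eqref{eq:H}, and $\sum_rv_r=e_1$. By \eqref{eq:suff}, Proposition~\ref{pro:graph}, and Lemma~\ref{lem:open}, the point $(H,C)$ almost surely satisfies (R1) and the conclusion of Proposition~\ref{pro:center}. If $p<q$, we apply these results to the $H_r^\top$; both properties are symmetric under transposition.

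Almost surely, (R1) holds with $y=e_1$. Indeed, this is a linear independence condition with entries rational in $(G,C)$. It holds at some point, because replacing $G$ by $\mathrm{diag}(\mathrm I_p,Q)G$ replaces each $\cB_r$ by $Q^{-\top}\cB_r$, and we may choose $Q$ with $Q^{-\top}y=e_1$.

Now let $(\{S'_r\},C')$ satisfy \eqref{eq:cons} and produce the same data. Multiply $S'_r$ on the left by a left inverse of $[\Phi,\one]$ and on the right by a right inverse of $[\one,\Psi]^\top$. This gives matrices $M'_r$ of rank at most $L$ with
\begin{equation}\label{eq:M'}
\sum_r\tc'_r\otimes M'_r=\sum_r\tc_r\otimes M_r.
\end{equation}
Split $M'_r$ into $H'_r$ and $(v'_r)^\top$ as above. By Proposition~\ref{pro:center}, after relabeling, $c'_r=\lambda c_r+t$ and $H'_r=H_r/\lambda$. Since $H_r$ already has rank $L$, both $v_r$ and $v'_r$ lie in $\cB_r$. The last row of \eqref{eq:M'} gives
\[
(1-\lambda,\,t)\otimes e_1=\sum_r\tc_r\otimes(v_r-\lambda v'_r)\in U_B.
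\]
By (R1), $\lambda=1$, $t=0$, and $v'_r=v_r$. Thus $C'=C$ and $M'_r=M_r$.

It remains to undo the compression. By Lemma~\ref{lem:sol}, the columns of $\one\one^\top,Y_1,\ldots,Y_K$ span $\range[\Phi,\one]$, and their rows span $\range[\one,\Psi]$. These spaces are contained in the joint column and row spaces of the $S'_r$. Their dimensions add up to $N+1$, so \eqref{eq:syl} makes both inclusions equalities. Therefore $S'_r=[\Phi,\one]M'_r[\one,\Psi]^\top=S_r$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}
Theorem~\ref{thm:lower} gives $K^\star\geq3$, and its proof gives $K_{\rm lo}\geq3$. Assume that $a\geq b$.

1) For $K=3$, the second condition in \eqref{eq:suff} reads $2n\geq N-L+4$, and it implies the first. If $a>b$, then $2n=2b=N+1-(a-b)$, so the condition is $a-b\leq L-3$. If $a=b$, then $N$ is odd. Hence $L\geq5$ and $2n=N-1\geq N-L+4$.

2) By the first part, we may assume that $a>b$. Then $n=b\geq2L$, and the first condition in \eqref{eq:suff} holds. Since $N(N+1-L)\geq(N+1)(N-L)$ and $N+1=a+b$,
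\[
K_{\rm lo}\geq\frac{(a+b)(N-L)}{ab}-1=\frac{N-L}{b}+\frac{b-L-1}{a}\geq\frac{N-L}{b}+\frac1R.
\]
The last step uses $b-L-1\geq L-1$ and $a\leq N+1-2L\leq R(L-1)$. On the other hand, $b\geq2L$ and $L\geq R^3$ give
\[
\frac{(L-4)(R-1)}{b-2R}-\frac{N-L}{b}=\frac{(R-1)(2N-4b)}{b(b-2R)}\leq\frac{R^2}{2(L-R)}\leq\frac1R.
\]
Hence $K_{\rm up}\leq K_{\rm lo}+1$. \hfill$\square$

\end{document}
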